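\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{hypo}[theo]{Hypothesis}
\newtheorem{meth}[theo]{Method}
\newtheorem{rem}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{Feedback Learning by Regression on Closed-Loop Costs:\\ Global Convergence and Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a regression method which generates its own data in order to learn a feedback law for $y'=f(y)+Bu$ in $\R^d$, with discounted cost and quadratic control penalty. Each step simulates the current feedback from one random initial condition, with stopping allowed at a fixed price. The observed cost enters one stochastic proximal step for Sobolev-penalized least squares in a sufficiently large linear ansatz space. No optimal controls are supplied and no nonconvex problem is solved. For locally Lipschitz data we prove that the stopped cost of a randomly selected iterate converges in mean to the optimal stopped cost, without any regularity hypothesis on the value function. We obtain rates when the price exceeds the value function and optimal trajectories stay inside the computational domain. If the drift is smooth and lies in the range of $B$, and the running cost is semiconcave, the mean excess cost after $N$ simulations is $O(N^{-2/(d+4)+\varepsilon})$ for a penalty of sufficiently high order, although the value function may be non-differentiable. For arbitrary $B$, a $C^r$ value function with $r\ge3$ and a large discount rate, the exponent $2/(d+4)$ improves to $2(r-1)/(2r+d)$. No method which observes $N$ costs with Gaussian noise has better worst-case exponents.
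\end{abstract}

\noindent\textbf{Key words.} optimal feedback control, non-smooth value function, regression, Monte Carlo policy iteration, Hamilton--Jacobi--Bellman equation, minimax rate.

\noindent\textbf{AMS subject classifications.} 49L12, 49N35, 62G08, 68Q32, 93B52.

\section{Introduction}

Two approaches to learning optimal feedback laws are in common use. The first minimizes the closed-loop cost averaged over initial conditions \cite{KW}. It is called the Averaged Feedback Learning Scheme (AFLS) in \cite{KV}. The second fits the value function $V$, or its gradient, to precomputed optimal solutions \cite{AKK,NGK,GAH}. Kunisch and V\'asquez-Varas \cite{KV} compared the two by the cost of the resulting feedback. They proved convergence of the regression when $V$ is $C^2$. For AFLS they needed only a consistency hypothesis, which holds if $V$ is H\"older continuous with exponent above $1/2$ and a Lyapunov function is available \cite{KV2}.

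Both results take a global optimization for granted. The theorem on AFLS concerns global minimizers of a nonconvex functional, and the regression needs globally optimal open-loop controls as data. Moreover all integrals are exact, and their Monte Carlo discretization is left open in \cite{KV}. We ask whether a learning method can reach the optimal cost using only finitely many simulations and linear algebra, and how many additional simulations a non-smooth value function requires.

Our starting point is an observation at the end of Section 4 of \cite{KV}. The optimality condition of AFLS is the normal equation of the regression along trajectories, with $V$ replaced by the cost of the feedback being learned. We make this replacement in the other regression of \cite{KV}, which uses the Lebesgue measure on the whole domain, and we take one stochastic proximal step per simulation. The problem is discounted, and a simulation may be stopped at a fixed price $M$. For sufficiently large linear ansatz spaces and a randomly selected iterate we prove the following.
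\begin{enumerate}
\item For all locally Lipschitz data and every matrix $B$, the mean stopped cost converges to its optimal value (Theorem \ref{th:conv}). The iteration starts from zero, and its step sizes and penalty do not depend on the dynamics or the cost. Letting the discount vanish gives convergence in measure for the undiscounted problem, provided its optimal trajectories stay in the domain and cost less than $M$ (Corollary \ref{cor:undisc}).
\item Suppose that $M\ge V+1$ and that optimal trajectories stay away from the boundary. Then the convergence is algebraic for every $C^2$ drift. If the drift is smooth and lies in the range of $B$, and the running cost is semiconcave, the exponent is arbitrarily close to $2/(d+4)$. If $V\in C^r$, $r\ge 3$, and the discount rate is large, it is arbitrarily close to $2(r-1)/(2r+d)$. Under growth conditions, and for drifts in the range of $B$, these exponents also hold for the infinite horizon cost without stopping (Theorem \ref{th:rate}).
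\item These two exponents are optimal among all methods which observe costs with Gaussian noise (Theorem \ref{th:lower}).
\end{enumerate}
The number $2(r-1)/(2r+d)$ is Stone's exponent for the squared error in estimating the gradient of a $C^r$ function from noisy values \cite{St}. Thus, in the cases above, costs produced by the learner's own feedback give the exponent that one expects from noisy samples of $V$ itself. In the semiconcave case a non-differentiable $V$ is handled as if it were $C^2$.

The method is a form of optimistic Monte Carlo policy iteration. For finitely many states and no function approximation, its convergence was studied in \cite{Ts}. With function approximation the iterates can oscillate, and the usual bounds contain the error with which the costs of the visited policies are fitted \cite{Be,AKLM}. For deterministic problems in continuous time, policy iteration is analyzed in a smooth setting in \cite{KK,EAH}. Without smoothness it can be ill-posed, and \cite{TTZ,CK} restore convergence by monotone finite differences with artificial viscosity. The finite sample bounds of \cite{Mo} for a regression scheme rely on uniformly elliptic noise in the dynamics. Closest in aim is \cite{BKB}, where stochastic gradients are applied to linear programming formulations of deterministic problems on the torus. That analysis assumes a bounded optimal feedback and an optimal occupation measure with bounded density. We need neither these assumptions nor ellipticity, and we never require the closed-loop costs, which may be discontinuous, to be fitted accurately.

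The proof combines two facts. The cost of any feedback lies above the value function. On the other hand, we show that the average of the costs along the iteration is almost a subsolution of the Hamilton--Jacobi--Bellman (HJB) equation, and hence lies almost below the value function. Deriving such an inequality from a regret bound at each state is an idea of \cite{EKM,AKLM}, and our step sizes are those for strongly convex losses in \cite{HAK}. The new ingredient is Proposition \ref{prop:key}. It localizes the regret bound at the length scale of the penalty, where a G\aa rding inequality shows that the fitting error has a favorable sign. We also use the commutator argument of \cite{DL} and Assouad's method \cite{Tsy}.

Section 2 states the control problem, and Section 3 describes the method and the hypotheses. The convergence results are proved in Section 4. Section 5 treats the obstacle problem of \cite{KV} and the lower bound. The Appendix collects estimates for the linear part of the iteration.

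\section{Control problem}

Let $B\in\R^{d\times m}$ and $\beta>0$. Let $f:\R^d\to\R^d$ and $\ell:\R^d\to[0,\infty)$ be Lipschitz continuous on bounded sets, and put $L(y,a)=\ell(y)+\frac\beta2|a|^2$. For $u\in L^2_{loc}([0,\infty);\R^m)$ and $T\in[0,\infty]$ we consider
\begin{equation}\label{eq:ode}
y'=f(y)+Bu,\quad y(0)=y_0,\qquad J_T(y_0,u)=\int_0^Te^{-\lambda t}L(y(t),u(t))\,dt,
\end{equation}
with $J_T=\infty$ if the solution does not exist up to time $T$. The value function is $V(y_0)=\inf_uJ_\infty(y_0,u)$. The discount rate $\lambda$ is positive, and a superscript $0$ indicates the corresponding quantity for $\lambda=0$.

To a $C^2$ function $v$ we associate the feedback
\[
u_v=-\beta^{-1}B^\top\nabla v .
\]
We write $\cV_T(y_0,u_v)$ for the cost $J_T$ along the solution of $y'=f(y)+Bu_v(y)$. On an open set where $V$ is $C^1$, the HJB equation takes the form
\begin{equation}\label{eq:hjb}
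\lambda V-(f+Ba)\cdot\nabla V=L(\cdot,a)-\tfrac\beta2|a-u_V|^2\qquad\text{for all }a\in\R^m .
\end{equation}

We fix nonempty bounded open sets $\omega$ and $\Omega$ and a bounded open box $Q$, with $\overline\omega\subset\Omega$ and $\overline\Omega\subset Q$. The initial conditions of interest lie in $\omega$, simulations take place in $\Omega$, and the ansatz functions are defined on $Q$. We put $\Omega_\delta=\{y\in\Omega:\dist(y,\partial\Omega)>\delta\}$.

\section{Method for the construction of feedback laws}

An untrained feedback may be very expensive or drive the state out of $\Omega$. We therefore allow a simulation to be abandoned at a price $M>0$.

\begin{defi}\label{def:stop}
A time $T\in[0,\infty)$ is \emph{admissible} for a trajectory $y$ if $y([0,T])\subset\Omega$. For $v\in C^2(\Omega)$ and $y_0\in\Omega$ the \emph{stopped cost} and the \emph{optimal stopped cost} are
\[
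c_v(y_0)=\inf_T\big\{\cV_T(y_0,u_v)+e^{-\lambda T}M\big\},\qquad
W(y_0)=\inf_{u,T}\big\{J_T(y_0,u)+e^{-\lambda T}M\big\},
\]
where $T$ runs over the admissible times. Outside $\Omega$ we set $c_v=M$.
\end{defi}

Clearly $0\le W\le c_v\le M$ on $\Omega$. Admissibility of a given $T$ is an open condition. Hence $W$ and $(v,y_0)\mapsto c_v(y_0)$ are upper semicontinuous on $\Omega$ and $C^2(\overline Q)\times\Omega$, respectively, and in particular measurable. The following hypothesis identifies $W$ with $V$.

\begin{hypo}\label{hyp:stab}
We have $V\le M-1$ on $\Omega$. There are $\delta>0$ and an open set $\omega'\supset\overline\omega$ such that every $y_0\in\omega'$ has an optimal control whose trajectory stays in $\Omega_\delta$.
\end{hypo}

Under this hypothesis, dynamic programming gives
\begin{equation}\label{eq:dpp}
J_T(y_0,u)+e^{-\lambda T}M\ge V(y_0)+e^{-\lambda T}
\end{equation}
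for every admissible $T$. Thus $W\ge V$ on $\Omega$. Letting $T\to\infty$ along an optimal trajectory shows that $W=V$ on $\omega'$.

Fix integers $s>\frac d2+2$ and $2\le r\le s$. The order of the penalty is $s$. The parameter $r$ reflects the expected smoothness of $V$, and $r=2$ is the default. For an even number $N$ of simulations we set
\begin{equation}\label{eq:par}
\theta=\frac{d+2}{2s},\qquad h=N^{-\frac{1-\theta}{2r+d}},\qquad \alpha=h^{2s},\qquad \tau_k=\frac2{k+1}.
\end{equation}
Note that $\theta<1$ and $N^{-1}\le N^{\theta-1}=h^{2r+d}$. The ansatz space $X$ is a finite dimensional subspace of $H^s(Q)\subset C^2(\overline Q)$. We denote by $\nabla^sv$ the tensor of all derivatives of order $s$.

\begin{meth}\label{meth}
Set $v_0=0$. For $k=0,\dots,N-1$:
\begin{enumerate}
\item Draw $Y_k$ uniformly from $\Omega$, independently of the past.
\item Simulate the feedback $u_{v_k}$ from $Y_k$ to obtain an observation $Z_k$ of $c_{v_k}(Y_k)$, and put $\zeta_k=|\Omega|(Z_k-M)$.
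\item Let $v_{k+1}$ be the minimizer over $v\in X$ of
\[
\frac1{2\tau_k}\|v-v_k\|_{L^2(Q)}^2+\frac12\|v\|_{L^2(Q)}^2+\frac\alpha2\|\nabla^sv\|_{L^2(Q)}^2-\zeta_k\,v(Y_k).
\]
\end{enumerate}
Return $v^*=v_K$, where $K$ is uniform on $\{N/2,\dots,N-1\}$ and independent of the data.
\end{meth}

Let $\cF_k$ be the $\sigma$-algebra generated by $(Y_j,Z_j)_{j<k}$. The remaining two hypotheses concern the ansatz and the observations. They do not restrict the control problem.

\begin{hypo}\label{hyp:ansatz}
For all $g\in H^{s+1}(\R^d)$ we have $\inf_{v\in X}\|g-v\|_{H^s(Q)}\le\alpha^2N^{-4}\|g\|_{H^{s+1}(\R^d)}$.
\end{hypo}

\begin{hypo}\label{hyp:data}
Almost surely $|\E[Z_k\mid\cF_k,Y_k]-c_{v_k}(Y_k)|\le1/N$. For every $p\ge1$ we have $\E[|Z_k|^p\mid\cF_k,Y_k]\le m_p$, with $m_p$ independent of $k$ and $N$.
\end{hypo}

\begin{rem}
By Jackson's theorem, Hypothesis \ref{hyp:ansatz} holds for the polynomials of degree at most $n$ as soon as $n\ge C\alpha^{-2}N^4$. We have not tried to optimize this power of $N$. Hypothesis \ref{hyp:data} allows exact observations as well as additive Gaussian noise. It also allows each simulation to end at time $\lambda^{-1}\log(1+MN)$, since this changes $c_v$ by at most $1/N$.

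Let $(\phi_i)$ be a basis of $X$ which is orthonormal in $L^2(Q)$ and orthogonal for the penalty. In this basis step 3 reads
\[
v_{k+1}^{(i)}=\frac{v_k^{(i)}+\tau_k\zeta_k\phi_i(Y_k)}{1+\tau_k+\tau_k\alpha\|\nabla^s\phi_i\|_{L^2(Q)}^2}.
\]
The functions $f$ and $\ell$ enter only through the numbers $Z_k$.
\end{rem}

\begin{rem}
Step 3 is a stochastic proximal step for the functional
\[
v\mapsto\tfrac12\|v-(c_{v_k}-M)\|^2_{L^2(Q)}+\tfrac\alpha2\|\nabla^sv\|_{L^2(Q)}^2.
\]
On $\R^d$ the solution operator of this regression commutes with $B^\top\nabla$, so fitting values amounts to fitting feedbacks. In this sense Method \ref{meth} is the regression over $\Omega$ of \cite{KV}, with $V$ replaced by the current cost. The gradient of the AFLS functional weights the residual by the occupation measure of the current feedback. Our proof uses the fact that the weight here is fixed.
\end{rem}

\section{Convergence analysis}

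Throughout this section Hypotheses \ref{hyp:ansatz} and \ref{hyp:data} are assumed for every $N$, and $v^*$ is the output of Method \ref{meth}. We begin with the statements.

\begin{theo}\label{th:conv}
For all $\lambda>0$ and $M>0$,
\[
\lim_{N\to\infty}\E\|c_{v^*}-W\|_{L^1(\Omega)}=0 .
\]
\end{theo}

We call $\ell$ locally semiconcave if on each ball $\ell(y)-C|y|^2$ is concave for some $C$.

\begin{theo}\label{th:rate}
Assume Hypothesis \ref{hyp:stab} and put $e_N=\E\|c_{v^*}-V\|_{L^1(\omega)}$. The following bounds hold with constants independent of $N$.
\begin{enumerate}
\item[(a)] If $f\in C^2$, then $e_N\le CN^{-\kappa}$ for some $\kappa>0$.
\item[(b)] If $r=2$, $f=Bf_0$ with $f_0\in C^s$, and $\ell$ is locally semiconcave, then
\[
e_N\le CN^{-\frac{2}{d+4}(1-\theta)}.
\]
\item[(c)] If $r\ge3$, $V\in C^r(\Omega)$, and $f+Bu_V$ has a Lipschitz constant $\Lambda<\lambda/(2d+2r)$ on $\Omega$, then
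\[
e_N\le CN^{-\frac{2(r-1)}{2r+d}(1-\theta)}.
\]
\item[(d)] Let $f=Bf_0$ with $f_0$ bounded, and let $\ell(y)\le C(1+|y|^2)$. Fix $\chi_Q\in C_c^\infty(Q;[0,1])$ with $\chi_Q=1$ on $\Omega$. Then for every $\varepsilon\in(0,1)$
\[
\E\|\cV_\infty(\cdot,u_{\chi_Qv^*})-V\|_{L^1(\omega)}\le C_\varepsilon N^\varepsilon e_N^{1-\varepsilon}.
\]
\end{enumerate}
\end{theo}

The loss $\theta$ tends to zero as $s\to\infty$. Part (b) covers all fully actuated systems with smooth data, for every $\lambda>0$. For the undiscounted problem we obtain the criterion of \cite{KV}, with convergence in measure in place of $L^p$ convergence.

\begin{cor}\label{cor:undisc}
Suppose that almost every $y_0\in\omega$ satisfies $V^0(y_0)<M$ and has an optimal trajectory for the undiscounted problem which stays in $\Omega$. Let $T_n\to\infty$, $\lambda_n>0$ and $\lambda_nT_n\to0$. Then there are numbers $N_n$ such that the outputs $v_n^*$ of Method \ref{meth} with $\lambda=\lambda_n$ and $N\ge N_n$ satisfy
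\[
\cV^0_{T_n}(\cdot,u_{v_n^*})\to V^0\quad\text{in measure for }\mathbb P\otimes dy_0\text{ on }\omega .
\]
Here $\cV^0_{T_n}$ is set to $\infty$ if $T_n$ is not admissible.
\end{cor}

In the proofs, $C$ denotes constants independent of $N$. Since all errors are bounded, it suffices to treat large $N$. We write
\[
c_k=c_{v_k},\qquad \bar c=\frac1N\sum_{k=0}^{N-1}\E c_k .
\]
Because $c_k\ge W$, we have
\begin{equation}\label{eq:half}
0\le\E c_{v^*}-W\le2(\bar c-W)\quad\text{on }\Omega,
\end{equation}
so we need an upper bound for $\bar c$. Apart from its boundedness, the only property of the stopped cost used for this bound is the following one.

\begin{lemma}\label{lem:sub}
For $v\in C^2(\Omega)$ and $0\le\phi\in C_c^\infty(\Omega)$,
\[
\int c_v\big[\lambda\phi+\dv\big(\phi(f+Bu_v)\big)\big]\le\int\phi\,L(\cdot,u_v).
\]
\end{lemma}

\begin{proof}
Let $\Phi_t$ be the flow of the locally Lipschitz field $b=f+Bu_v$, near the support of $\phi$ and for small $t\ge0$. Restricting the infimum in Definition \ref{def:stop} to $T\ge t$ gives
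\begin{equation}\label{eq:onestep}
c_v-e^{-\lambda t}c_v\circ\Phi_t\le\cV_t(\cdot,u_v).
\end{equation}
For smooth $\psi$, the Lipschitz function $(t,y)\mapsto\psi(\Phi_t(y))$ satisfies $\partial_t(\psi\circ\Phi_t)=b\cdot\nabla(\psi\circ\Phi_t)$ almost everywhere, by the group property. Hence
\[
\int(\psi-\psi\circ\Phi_t)\phi=\int_0^t\!\!\int(\psi\circ\Phi_{t'})\dv(b\phi)\,dy\,dt' .
\]
The maps $\Phi_t$ are uniformly bi-Lipschitz. By approximation in $L^1$ the identity therefore holds for $\psi=c_v$, and $c_v\circ\Phi_t\to c_v$ in $L^1(\operatorname{supp}\phi)$ as $t\to0$. Now multiply \eqref{eq:onestep} by $\phi/t$, integrate, and let $t\to0$.
\end{proof}

We test this inequality with weights of width comparable to $h$. Let $\eta$ be the probability density proportional to $(1+|z|^2)^{-(d+2r)/2}$. Put $\eta_\nu=\nu^{-d}\eta(\cdot/\nu)$ with $\nu=Ah$, where $A\ge1$ depends only on $d,s,r$ and is fixed below. The density $\eta$ is even and has finite second moments. For $j\le s$ and $\delta>0$,
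\begin{equation}\label{eq:eta}
\big|\nabla^j\eta_\nu^{\pm1/2}\big|\le C\nu^{-j}\eta_\nu^{\pm1/2},\qquad
|\nabla\eta_\nu(z)|\le\frac{(d+2r)\,\eta_\nu(z)}{\max(\nu,|z|)},\qquad
\int_{|z|\ge\delta/2}\eta_\nu\le C_\delta h^{2r}.
\end{equation}
Given $\delta>0$, we fix $\chi\in C_c^\infty(\Omega;[0,1])$ with $\chi=1$ on $\Omega_{\delta/2}$, and put $\tilde f=\chi f$ and $\tilde\ell=\chi\ell$. Integrals without a domain are over $\R^d$.

The next result says that, after averaging over the iteration, the learned feedback in Lemma \ref{lem:sub} can be replaced by any other feedback.

\begin{prop}\label{prop:key}
Let $\delta>0$. For $x\in\Omega_\delta$, $\mu=\eta_\nu(\cdot-x)$ and $a\in W^{s,\infty}(\R^d;\R^m)$ we have
\begin{equation}\label{eq:key}
\int\bar c\,\big[\lambda\mu+\dv\big(\mu(\tilde f+Ba)\big)\big]\le\int\mu\big(\tilde\ell+\tfrac\beta2|a|^2\big)+C\cE,
\end{equation}
where
\[
\cE=h^{2r-2}\big(1+\|a\|_{W^{1,\infty}}^2\big)+h^{2s}\|\nabla^sa\|_\infty^2
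\]
and $C$ is independent of $N$, $x$, $a$, $f$ and $\ell$.
\end{prop}

\begin{proof}
Let $\hat v_k$ be the iterates on the whole space which are driven by the same data:
\begin{equation}\label{eq:whole}
\hat v_0=0,\qquad \tau_k^{-1}(\hat v_{k+1}-\hat v_k)+\hat v_{k+1}+\alpha(-\Delta)^s\hat v_{k+1}=\zeta_k\delta_{Y_k}\quad\text{in }\R^d .
\end{equation}
By Lemma \ref{lem:app}, $\|\hat v_k\|_{H^{s+1}(\R^d)}$ has moments of all orders, and $D_k=\|v_k-\hat v_k\|_{C^2(\overline Q)}$ satisfies $\E D_k^2\le CN^{-2}$. We set
\[
\varphi=\sqrt\mu,\qquad \hat u_k=u_{\hat v_k},\qquad g_k=\varphi(\hat u_k-a)\in H^s(\R^d;\R^m).
\]
Let $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\R^d)$, and put $\|g\|_h^2=\|g\|^2+\alpha\|\nabla^sg\|^2$. Then $\|\varphi\|=1$, and Plancherel's theorem gives
\begin{equation}\label{eq:interp}
h^j\|\nabla^jg\|\le\|g\|_h\qquad(0\le j\le s).
\end{equation}
We shall use the quantities
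\begin{align*}
H_k&=\int c_k\big[\lambda\mu+\dv\big(\mu(\tilde f+Ba)\big)\big]-\int\mu\big(\tilde\ell+\tfrac\beta2|a|^2\big),\\
F_k&=(\hat u_k,\varphi g_k)+\alpha\big(\nabla^s\hat u_k,\nabla^s(\varphi g_k)\big),\qquad
I_k(g)=\beta^{-1}\zeta_k\dv(\varphi Bg)(Y_k).
\end{align*}
The claim is that $\sum_{k<N}\E H_k\le CN\cE$.

\emph{Step 1: the inequality for one feedback.} Lemma \ref{lem:sub} with $\phi=\chi\mu$ gives
\[
\int c_k\big[\lambda\chi\mu+\dv(\mu\tilde f+\chi\mu Bu_{v_k})\big]\le\int\mu\tilde\ell+\frac\beta2\int\chi\mu|u_{v_k}|^2 .
\]
Replacing $u_{v_k}$ by $\hat u_k$ on both sides causes an error of at most
\[
CD_k\big(h^{-1}+D_k+\|a\|_\infty+\|g_k\|\big).
\]
Next we replace the three explicit factors $\chi$ by $1$. This increases the right-hand side. It changes the left-hand side by at most
\[
C\int_{|y-x|\ge\delta/2}\mu\big(1+h^{-1}|\hat u_k|+|\nabla\hat u_k|\big)\le Ch^{2r-1}\big(1+\|a\|_{W^{1,\infty}}\big)+Ch^{r-1}\|g_k\|_h .
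\]
Here we wrote $\hat u_k=a+g_k/\varphi$ and used \eqref{eq:eta}, \eqref{eq:interp} and the Cauchy--Schwarz inequality. Up to these two errors we have obtained
\[
H_k\le-\int c_k\dv(\varphi Bg_k)+\frac\beta2\int\mu\big(|\hat u_k|^2-|a|^2\big)
=-\int c_k\dv(\varphi Bg_k)+\beta(\hat u_k,\varphi g_k)-\frac\beta2\|g_k\|^2 .
\]
Since $\varphi g_k\in W^{1,1}$, the function $\dv(\varphi Bg_k)$ has integral zero. We may thus replace $c_k$ by $c_k-M$, which vanishes outside $\Omega$. As $g_k$ is $\cF_k$-measurable, Hypothesis \ref{hyp:data} yields
\[
\Big|\beta\,\E[I_k(g_k)\mid\cF_k]-\int c_k\dv(\varphi Bg_k)\Big|\le\frac1N\|\dv(\varphi Bg_k)\|_{L^1}\le\frac C{Nh}\|g_k\|_h .
\]
We apply Young's inequality to the three errors and use $N^{-1}\le h^{2r+d}$. The result is
\begin{equation}\label{eq:step1}
\beta^{-1}\E H_k\le\E\Big[(\hat u_k,\varphi g_k)-I_k(g_k)-\tfrac12\|g_k\|^2+\tfrac1{16}\|g_k\|_h^2\Big]+C\cE .
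\end{equation}

\emph{Step 2: the sign of the penalty.} By the Leibniz rule, \eqref{eq:eta} and \eqref{eq:interp},
\[
h^s\varphi\nabla^s\hat u_k=h^s\nabla^sg_k+R_1+h^s\varphi\nabla^sa,\qquad
h^s\varphi^{-1}\nabla^s(\varphi g_k)=h^s\nabla^sg_k+R_2,
\]
where $\|R_1\|+\|R_2\|\le C_0A^{-1}\|g_k\|_h$ and $C_0$ depends only on $d,s,r$. We take the scalar product of these two expressions and fix $A$ large. Then
\begin{equation}\label{eq:garding}
\alpha\big(\nabla^s\hat u_k,\nabla^s(\varphi g_k)\big)\ge\alpha\|\nabla^sg_k\|^2-\tfrac1{16}\|g_k\|_h^2-C\cE .
\end{equation}
Inserting this into \eqref{eq:step1} gives
\begin{equation}\label{eq:step2}
\beta^{-1}\E H_k\le\E\Big[F_k-I_k(g_k)-\tfrac38\|g_k\|_h^2\Big]+C\cE .
\end{equation}
Since $(\hat u_N,\varphi g_N)\ge\|g_N\|^2-\|a\|_\infty\|g_N\|$, inequality \eqref{eq:garding} also gives
\begin{equation}\label{eq:FN}
F_N\ge\tfrac12\|g_N\|_h^2-C\big(\|a\|_\infty^2+\cE\big).
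\end{equation}

\emph{Step 3: one step of the iteration.} We apply $-\beta^{-1}B^\top\nabla$ to \eqref{eq:whole}. This gives an identity in $H^{-s}$, which we test with $\varphi g_{k+1}\in H^s$. With $q_k=g_{k+1}-g_k$ we obtain $\tau_k^{-1}(q_k,g_{k+1})+F_{k+1}=I_k(g_{k+1})$, that is,
\begin{equation}\label{eq:energy}
F_{k+1}-I_k(g_k)=\frac{\|g_k\|^2-\|g_{k+1}\|^2}{2\tau_k}-\frac{\|q_k\|^2}{2\tau_k}+I_k(q_k).
\end{equation}
The Sobolev inequality, rescaled to a length $\rho>0$, reads
\[
\|q\|_\infty+\rho\|\nabla q\|_\infty\le C\rho^{-d/2}\big(\|q\|^2+\rho^{2s}\|\nabla^sq\|^2\big)^{1/2}.
\]
We take $\rho=h\tau_k^{1/(2s)}\le2h$ and use $|\nabla\varphi|\le C\varphi/h$. This gives
\begin{align*}
|I_k(q_k)|&\le C|\zeta_k|\varphi(Y_k)\rho^{-1-d/2}\tau_k^{1/2}\big(\tau_k^{-1}\|q_k\|^2+\alpha\|\nabla^sq_k\|^2\big)^{1/2}\\
&\le\tfrac1{32}\big(\tau_k^{-1}\|q_k\|^2+\alpha\|\nabla^sq_k\|^2\big)+C\zeta_k^2\mu(Y_k)h^{-d-2}\tau_k^{1-\theta}.
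\end{align*}
Hypothesis \ref{hyp:data} and $\int\mu=1$ imply $\E[\zeta_k^2\mu(Y_k)]\le C$. Therefore \eqref{eq:energy} yields
\begin{equation}\label{eq:step3}
\E[F_{k+1}-I_k(g_k)]\le\E\Big[\frac{k+1}4\big(\|g_k\|^2-\|g_{k+1}\|^2\big)+\frac{\|g_k\|_h^2+\|g_{k+1}\|_h^2}{16}\Big]+Ch^{-d-2}\tau_k^{1-\theta}.
\end{equation}

\emph{Step 4: summation.} We sum \eqref{eq:step3} over $k<N$. Using $F_0=0$, summation by parts, and $\sum_{k<N}\tau_k^{1-\theta}\le CN^\theta$, we find
\[
\sum_{k<N}\E[F_k-I_k(g_k)]\le\Big(\frac14+\frac18\Big)\sum_{k<N}\E\|g_k\|_h^2+\E\Big[\frac1{16}\|g_N\|_h^2-F_N\Big]+Ch^{-d-2}N^\theta .
\]
The sum on the right is cancelled by the negative terms in \eqref{eq:step2}. With \eqref{eq:FN} we conclude that
\[
\frac1N\sum_{k<N}\E H_k\le C\big(\cE+N^{-1}\|a\|_\infty^2+h^{-d-2}N^{\theta-1}\big).
\]
By \eqref{eq:par}, $h^{-d-2}N^{\theta-1}=h^{2r-2}$, so the right-hand side is at most $C\cE$.
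\end{proof}

From now on $w=\eta_\nu*\bar c$. This function is smooth and $0\le w\le M$. We next integrate \eqref{eq:key} along open-loop trajectories.

\begin{lemma}\label{lem:ver}
Let $\delta>0$ and $u\in L^2(0,T;\R^m)$. Let $\phi$ be a bounded probability density such that the solutions of \eqref{eq:ode} starting in its support stay in $\Omega_\delta$ on $[0,T]$, and let $\phi_t$ be the density of their position at time $t$. Then
\begin{equation}\label{eq:ver}
\int w\phi\le\int J_T(\cdot,u)\phi+e^{-\lambda T}M+\int_0^Te^{-\lambda t}\Big(\int\mathcal R\phi_t+Ch(1+|u(t)|^2)\Big)dt .
\end{equation}
The constant $C$ and the function $\mathcal R$ do not depend on $u,T,\phi$. The function $\mathcal R$ is bounded uniformly in $N$, and $\int\mathcal R\psi\to0$ as $N\to\infty$ for each $\psi\in L^1\cap L^\infty$. If $f\in C^2$, then $|\int\mathcal R\psi|\le Ch\|\psi\|_{W^{1,1}}$.
\end{lemma}

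\begin{proof}
Put
\[
\Gamma(x,y)=\dv_y\big[\eta_\nu(y-x)(\tilde f(y)-\tilde f(x))\big],\qquad \mathcal R(x)=-\int\bar c(y)\Gamma(x,y)\,dy .
\]
Since $\tilde\ell$ is Lipschitz, \eqref{eq:key} with a constant $a\in\R^m$ gives
\[
\lambda w-(f+Ba)\cdot\nabla w\le L(\cdot,a)+\mathcal R+Ch(1+|a|^2)\quad\text{on }\Omega_\delta .
\]
We take $a=u(t)$, multiply by $e^{-\lambda t}$, and integrate along the trajectories and against $\phi$. This proves \eqref{eq:ver}.

By \eqref{eq:eta} we have $|\Gamma(x,y)|\le C\eta_\nu(y-x)$, so $|\mathcal R|\le C$. Moreover $\int\Gamma(x,\cdot)\,dx=\dv\tilde f-\eta_\nu*\dv\tilde f$. Writing $\psi(x)=(\psi(x)-\psi(y))+\psi(y)$ we obtain
\[
\Big|\int\mathcal R\psi\Big|\le C\int\eta_\nu(z)\|\psi(\cdot-z)-\psi\|_{L^1}dz+M\int|\psi|\,\big|\dv\tilde f-\eta_\nu*\dv\tilde f\big| .
\]
Both remaining claims follow, since $\dv\tilde f$ is integrable, and is Lipschitz if $f\in C^2$.
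\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conv}]
Let $c_\infty$ be a weak-$*$ limit of $\bar c$ in $L^\infty(\R^d)$ along a subsequence. Then $w$ has the same limit. Let $y_0\in\Omega$ be a Lebesgue point of $c_\infty$, let $u$ be a control, and let $T$ be admissible for the trajectory from $y_0$. For some $\delta>0$, all trajectories with control $u$ which start near $y_0$ stay in $\Omega_\delta$ on $[0,T]$. We apply Lemma \ref{lem:ver} to the uniform density $\phi$ on a small ball around $y_0$. The densities $\phi_t$ are bounded because the flow is bi-Lipschitz. By dominated convergence in $t$,
\[
\int c_\infty\phi\le\int J_T(\cdot,u)\phi+e^{-\lambda T}M .
\]
Shrinking the ball and then minimizing over $(u,T)$ gives $c_\infty(y_0)\le W(y_0)$. Since this holds for every limit point $c_\infty$, we have $\limsup_N\int_\Omega(\bar c-W)\le0$. The theorem follows from \eqref{eq:half}.
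\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
By \eqref{eq:half}, for (a)--(c) it suffices to estimate $\int_\omega(\bar c-V)$. Fix $\chi_1\in C_c^\infty(\omega';[0,1])$ with $\chi_1=1$ on $\omega$. For every even probability density $P$, the inequality $\bar c\ge V$ implies
\begin{equation}\label{eq:unmollify}
\int_\omega(\bar c-V)\le\int\chi_1(P*\bar c-V)+\int\bar c\,(\chi_1-P*\chi_1)\le\int\chi_1(P*\bar c-V)+C\int|z|^2P(z)\,dz .
\end{equation}
Note also that the optimal controls in Hypothesis \ref{hyp:stab} satisfy $\int_0^\infty e^{-\lambda t}|u|^2dt\le2M/\beta$.

(a) Let $\psi$ be a smooth even probability density supported in the unit ball, and let $\psi_\rho$ be its rescaling to the radius $\rho=\sqrt h$. For $x\in\omega'$ let $u$ be the optimal control from Hypothesis \ref{hyp:stab}. We use Lemma \ref{lem:ver} with $\delta/2$ in place of $\delta$ and with $\phi=\psi_\rho(\cdot-x)$.

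By Gronwall's lemma, the first and second derivatives of the flow of $y'=\tilde f(y)+Bu$, and of its inverse, grow at most exponentially in $t$, uniformly in $u$. Hence there is $C_1>0$ such that the trajectories from the support of $\phi$ stay within $\rho e^{C_1t}$ of the optimal one, and $\|\phi_t\|_{W^{1,1}}\le Ce^{C_1t}/\rho$. Choose $T$ with $e^{(C_1+\lambda)T}=h^{-1/2}$. Then
\[
\rho e^{C_1T}=e^{-\lambda T}=h^{\kappa_0},\qquad \kappa_0=\frac{\lambda}{2(C_1+\lambda)} .
\]
For large $N$ the trajectories stay in $\Omega_{\delta/2}$ on $[0,T]$, and their costs $J_T$ are at most $V(x)+Ch^{\kappa_0}$. Lemma \ref{lem:ver} gives $\psi_\rho*w\le V+Ch^{\kappa_0}$ on $\omega'$. Now apply \eqref{eq:unmollify} with $P=\psi_\rho*\eta_\nu$.

(b) For $x\in\Omega_\delta$ and $p\in\R^m$ we take $a(y)=p+f_0(x)-\chi(y)f_0(y)$ in Proposition \ref{prop:key}. Then $\tilde f+Ba$ is the constant vector $f(x)+Bp$, and $\cE\le Ch^2(1+|p|^2)$. The function $\tilde L=\tilde\ell+\frac\beta2|a|^2$ satisfies $\tilde L(x)=L(x,p)$ and
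\[
\tilde L(x+z)+\tilde L(x-z)-2\tilde L(x)\le C(1+|p|)|z|^2\qquad(z\in\R^d).
\]
For the term $\tilde\ell$ this follows from semiconcavity if $|z|<\delta/2$, and from boundedness otherwise. Since $\eta$ is even, \eqref{eq:key} becomes
\[
\lambda w-(f+Bp)\cdot\nabla w\le L(\cdot,p)+Ch^2(1+|p|^2)\quad\text{on }\Omega_\delta,\text{ for all }p\in\R^m .
\]
Integration along optimal trajectories gives $w\le V+Ch^2$ on $\omega'$. Then \eqref{eq:unmollify} with $P=\eta_\nu$ yields $e_N\le Ch^2$, which is the claim.

(c) Put $\tilde V=\chi V\in C_c^r(\R^d)$ and $e=\bar c-\tilde V$, so that $0\le e\le M$. Let $a$ be the convolution of $u_{\tilde V}$ with a smooth compactly supported kernel of width $h$ and integral one, whose moments of orders $1,\dots,r-1$ vanish. Then
\[
\|a-u_{\tilde V}\|_\infty\le Ch^{r-1},\qquad\|\nabla(a-u_{\tilde V})\|_\infty\le Ch^{r-2},\qquad\|\nabla^sa\|_\infty\le Ch^{r-1-s},
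\]
and hence $\cE\le Ch^{2r-2}$. Let $b=\tilde f+Ba$, $b^*=f+Bu_V$ and $x\in\Omega_\delta$. We use \eqref{eq:hjb} for $|y-x|<\delta/2$ and the tail bound in \eqref{eq:eta} elsewhere to get
\[
\int\tilde V\,[\lambda\mu+\dv(\mu b)]=\int\mu\,(\lambda\tilde V-b\cdot\nabla\tilde V)\ge\int\mu\big(\tilde\ell+\tfrac\beta2|a|^2\big)-Ch^{2r-2}.
\]
We subtract this from \eqref{eq:key}. With $E=\eta_\nu*e$ the result is
\[
\lambda E(x)-b^*(x)\cdot\nabla E(x)+\int e\,\dv\big(\mu(b-b^*(x))\big)\le Ch^{2r-2}.
\]
By \eqref{eq:eta}, the divergence in the last integral is bounded in modulus by $(d\Lambda+(d+2r)\Lambda+Ch^{r-2})\mu$ for $|y-x|<\delta/2$, and by $C\mu$ elsewhere. Put $\lambda'=\frac12(\lambda-(2d+2r)\Lambda)>0$. Since $e\ge0$ and $r\ge3$, for large $N$ we obtain
\[
\lambda'E-b^*\cdot\nabla E\le Ch^{2r-2}\quad\text{on }\Omega_\delta .
\]
By \eqref{eq:hjb}, the optimal trajectories in Hypothesis \ref{hyp:stab} solve $y'=b^*(y)$. Integrating along them gives $E\le Ch^{2r-2}$ on $\omega'$. Finally, $\eta_\nu*\mathbf 1_{\omega'}\ge\frac12$ on $\omega$ for large $N$, so that $\int_\omega(\bar c-V)\le2\int_{\omega'}E\le Ch^{2r-2}$.

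(d) Let $v=\chi_Qv^*\in C_c^2(\R^d)$. The closed-loop field is bounded, so its trajectories are global. Along them, with $u=u_v(y)$,
\[
\frac d{dt}v(y)=-\beta u\cdot(f_0(y)+u)\le-\frac\beta2|u|^2+\frac\beta2\|f_0\|_\infty^2 .
\]
Thus $\int_0^t|u|^2\le C(t+\|v\|_\infty)$, and $|y(t)|^2\le C(1+t^2)(1+\|v\|_\infty)$ if $y_0\in\Omega$. It follows that $\cV_\infty(\cdot,u_v)\le C(1+\|v\|_\infty)$ on $\Omega$. For an admissible $T$ we apply this bound at $y(T)$, and then \eqref{eq:dpp}:
\begin{align*}
\cV_\infty(y_0,u_v)-V(y_0)&\le\cV_T(y_0,u_v)-V(y_0)+Ce^{-\lambda T}(1+\|v\|_\infty)\\
&\le C(1+\|v\|_\infty)\big(\cV_T(y_0,u_v)+e^{-\lambda T}M-V(y_0)\big).
\end{align*}
Minimizing over $T$ gives $0\le\cV_\infty(\cdot,u_v)-V\le C(1+\|v^*\|_{L^\infty(Q)})(c_{v^*}-V)$ on $\omega$. By H\"older's inequality, Lemma \ref{lem:app}(iii) and $c_{v^*}-V\le M$, the expectation in (d) is at most $C_p(N/\alpha)^{d/p}e_N^{1-1/p}$ for every integer $p>d$. Since $N/\alpha$ is a power of $N$, it remains to take $p$ large.
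\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:undisc}]
For every $\lambda>0$ we have $W\le V^0$ almost everywhere on $\omega$, by following an undiscounted optimal trajectory and letting $T\to\infty$. By Theorem \ref{th:conv} we can choose $N_n$ so that $\E\|c_{v_n^*}-W\|_{L^1(\Omega)}\le1/n$. Outside a set of product measure at most $n^{-1/2}$ there is then an admissible $T$ with
\[
\cV_T(y_0,u_{v_n^*})+e^{-\lambda_nT}M\le V^0(y_0)+2n^{-1/2}.
\]
Outside a further set whose measure tends to zero, the right-hand side is less than $e^{-\lambda_nT_n}M$, and so $T>T_n$. Consequently
\[
V^0_{T_n}(y_0)\le\cV^0_{T_n}(y_0,u_{v_n^*})\le e^{\lambda_nT_n}\big(V^0(y_0)+2n^{-1/2}\big),
\]
where $V^0_{T_n}$ is the infimum of $J^0_{T_n}$ over the controls for which $T_n$ is admissible.

It remains to see that $\liminf_nV^0_{T_n}\ge V^0$, which follows as in \cite[Section 4]{KV}. Controls with bounded costs $J^0_{T_n}$ and trajectories in $\Omega$ converge weakly in $L^2_{loc}$ along a subsequence, and their trajectories converge locally uniformly. By lower semicontinuity on each bounded interval, the infinite horizon cost of the limit is at most the lower limit of their costs.
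\end{proof}

\section{Obstacle problem and optimality of the exponents}

The test problem of \cite{KV,KV2} has $d=2$, $f=0$, $B=I$ and
\[
\ell_\gamma(y)=\tfrac12|y|^2\big(1+\gamma\Psi(y)\big),\qquad\gamma\ge0,
\]
where $\Psi\ge0$ is a smooth bump supported in a disc, the obstacle. Its undiscounted value function is smooth for small $\gamma$ \cite{KV} and non-differentiable for large $\gamma$ \cite{KV2}. Our exponent does not depend on $\gamma$.

\begin{prop}
Let $\omega'$ be an open disc centered at the origin which contains $\overline\omega$ and the support of $\Psi$, and let $\Omega\supset\overline{\omega'}$. Let $\gamma\ge0$, $\lambda>0$, $M\ge1+\lambda^{-1}\sup_\Omega\ell_\gamma$ and $\varepsilon>0$. If $r=2$, $s$ is large enough, and Hypotheses \ref{hyp:ansatz} and \ref{hyp:data} hold, then
\[
\E\|\cV_\infty(\cdot,u_{\chi_Qv^*})-V\|_{L^1(\omega)}\le CN^{-1/3+\varepsilon}.
\]
\end{prop}

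\begin{proof}
The control $u=0$ shows that $V\le M-1$ on $\Omega$. Optimal controls exist by the direct method. Projecting a trajectory onto $\overline{\omega'}$ increases neither $\ell_\gamma$ nor the speed. Hence Hypothesis \ref{hyp:stab} holds, and Theorem \ref{th:rate}(b) and (d) apply.
\end{proof}

\begin{rem}
The assumptions of Theorem \ref{th:rate}(b) do allow non-differentiable value functions in the presence of a discount. Take $d=1$, $f=0$, $B=\beta=\lambda=1$ and $\ell=\gamma(1+\cos y)$. Since $V$ is even, differentiability at $0$ would give $V'(0)=0$, and the HJB equation would give $V(0)=2\gamma$. But moving to $\pi$ in time $\gamma^{-1/2}$ costs at most $(2+\pi^2/2)\sqrt\gamma$, which is smaller for large $\gamma$.
\end{rem}

For the lower bound we take $f=0$, $B=I$, $\beta=\lambda=1$ and $M=3$, in any dimension $d$. Let $\|\cdot\|_{C^r}$ be the maximum of the sup norms of the partial derivatives of order at most $r$. For $r\ge2$ let $\mathcal L_r$ be the set of running costs
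\[
\ell=U+\tfrac12|\nabla U|^2,\qquad U-1\in C_c^\infty(\omega),\qquad\|U-1\|_{C^r}\le\frac1{4d(d+r)},\qquad\|\ell\|_{C^2}\le2 .
\]
Integrating the derivative of $e^{-t}U(y(t))$ gives
\begin{equation}\label{eq:excess}
J_\infty(y_0,u)-U(y_0)=\frac12\int_0^\infty e^{-t}|u+\nabla U(y)|^2dt,
\end{equation}
and therefore $V=U$.

\begin{defi}
A \emph{procedure with $N$ observations} knows everything about the problem except $\ell$. In each of $N$ rounds it chooses, measurably and possibly at random on the basis of its earlier observations, an initial condition $y_0$, a control $u$ with $\int_0^\infty e^{-t}|u|^2dt<\infty$, and a nonempty set $\mathcal T\subset[0,\infty]$. It observes $\inf_{T\in\mathcal T}\{J_T(y_0,u)+e^{-T}M\}$ plus an independent standard Gaussian variable. At the end it returns controls $\hat u_{y_0}$, measurably in $y_0\in\omega$. Its \emph{risk} is
\[
\sup_{\ell\in\mathcal L_r}\E\int_\omega\big(J_\infty(y_0,\hat u_{y_0})-V(y_0)\big)dy_0 .
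\]
\end{defi}

Since the dynamics is known, feedback laws can be converted into open-loop controls. Thus Method \ref{meth} with Gaussian observation noise and output $u_{\chi_Qv^*}$ is such a procedure.

\begin{theo}\label{th:lower}
Let $r\ge2$. There is $c>0$ such that every procedure with $N$ observations has risk at least $cN^{-2(r-1)/(2r+d)}$. For every $\varepsilon>0$, Method \ref{meth} with $s$ large enough and $X$ as in Hypothesis \ref{hyp:ansatz} has risk at most $C_\varepsilon N^{-2(r-1)/(2r+d)+\varepsilon}$.
\end{theo}

\begin{proof}
Optimal trajectories solve $y'=-\nabla U(y)$, so they are constant or stay in $\omega$. Also $V\le2$, and $\nabla U$ has Lipschitz constant at most $1/(4d+4r)$. Hence Hypothesis \ref{hyp:stab} holds, as do the assumptions of Theorem \ref{th:rate}(b) if $r=2$, of (c) if $r\ge3$, and of (d). The bounds on $\ell$ and $V$ used in those proofs are uniform over $\mathcal L_r$. This gives the second assertion.

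For the first, fix a small $\rho_0\in(0,1]$ depending on $\omega$, and put $\rho=\rho_0N^{-1/(2r+d)}$. Then $\omega$ contains $n\ge c\rho^{-d}$ disjoint balls of radius $\rho$, with centers $x_1,\dots,x_n$. Let $\psi$ be smooth with compact support in the open unit ball, and $\psi(y)=y_1$ for $|y|\le\frac12$. For $\sigma\in\{\pm1\}^n$ put
\[
U_\sigma=1+\kappa\rho^r\sum_{j=1}^n\sigma_j\psi\Big(\frac{\cdot-x_j}\rho\Big),\qquad\ell_\sigma=U_\sigma+\tfrac12|\nabla U_\sigma|^2 .
\]
Then $\ell_\sigma\in\mathcal L_r$ if $\kappa>0$ is small, independently of $N$. Let $\sigma^j$ be $\sigma$ with its $j$th sign changed. Let $\mathbb P_\sigma$ be the joint law of the observations and of the procedure's random choices.

The function $|\nabla U_\sigma|^2$ does not depend on $\sigma$. Hence $\ell_\sigma-\ell_{\sigma^j}$ is supported in the $j$th ball and bounded by $C\kappa\rho^r$. Let $t_{kj}$ be the discounted time which the trajectory of round $k$ spends in that ball, so that $\sum_jt_{kj}\le1$. Given the choices of the procedure, the means of the $k$th observation under $\sigma$ and $\sigma^j$ differ by at most $C\kappa\rho^rt_{kj}$. The chain rule for the Kullback--Leibler divergence gives
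\[
\frac1n\sum_j\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma^j})\le\frac{C\kappa^2\rho^{2r}}n\,\E_\sigma\sum_{k,j}t_{kj}^2\le C\kappa^2N\rho^{2r+d}\le\frac12
\]
for small $\kappa$. By the inequalities of Pinsker and Jensen, the total variation distances satisfy
\begin{equation}\label{eq:tv}
\frac1n\sum_j\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j})\le\frac12 .
\end{equation}

Now let $|y_0-x_j|<\rho/4$ and let $u$ be any control. We add \eqref{eq:excess} for $\sigma$ and for $\sigma^j$. As long as $|y(t)-x_j|\le\rho/2$, the resulting integrand is $e^{-t}(|u|^2+\kappa^2\rho^{2r-2})$. Either this is the case on all of $[0,1]$, or $\int|u|^2dt\ge\rho^2/16$ before the first exit. In both cases the sum of the two excess costs is at least $c\rho^{2r-2}$.

Let $\mathcal X_j(\sigma)$ be the excess cost of the returned controls for $\ell_\sigma$, integrated over $|y_0-x_j|<\rho/4$. We have shown that $\mathcal X_j(\sigma)+\mathcal X_j(\sigma^j)\ge c\rho^{d+2r-2}$ for every outcome. Both terms are nonnegative, so
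\[
\E_\sigma\mathcal X_j(\sigma)+\E_{\sigma^j}\mathcal X_j(\sigma^j)\ge c\rho^{d+2r-2}\big(1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j})\big).
\]
We sum over $j$, average over $\sigma$, and use \eqref{eq:tv}. The risk is therefore at least $c\rho^{2r-2}$.
\end{proof}

\section{Conclusions}

Penalized regression over the domain does not need the value function as data. When it is fed with the stopped costs of its own feedback, one simulation at a time, its mean stopped cost converges to the optimum for every discounted problem of the form \eqref{eq:ode}. For smooth drifts in the range of $B$ and semiconcave running costs, under Hypothesis \ref{hyp:stab}, its sample exponent is arbitrarily close to the best one possible with noisy costs, whether or not the value function is differentiable.

Theorem \ref{th:lower} also shows that the dependence of the exponent on $d$ cannot be removed in this class. Our results concern a random iterate, linear ansatz spaces and a constant matrix $B$, and we have not tested the method numerically. The behavior of the last iterate, nonlinear parametrizations, and the sharp exponent for underactuated systems with a small discount rate remain open.

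\appendix
\section{Properties of the iterates}

\begin{lemma}\label{lem:app}
Assume Hypotheses \ref{hyp:ansatz} and \ref{hyp:data}, and let $\hat v_k$ be given by \eqref{eq:whole}. For $k\le N$ and $p\ge1$:
\begin{enumerate}
\item[(i)] $\E\|\hat v_k\|^p_{H^{s+1}(\R^d)}\le C_p(N/\alpha)^p$;
\item[(ii)] $\E\|v_k-\hat v_k\|^p_{C^2(\overline Q)}\le C_pN^{-p}$;
\item[(iii)] $\E\|v_k\|^p_{L^\infty(Q)}\le C_p(N/\alpha)^d$ if $k\ge N/2$ and $p>d$ is an integer.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $S=\sum_{j<N}|\zeta_j|$, so that $\E S^p\le C_pN^p$. Solving \eqref{eq:whole} by the Fourier transform gives $\hat v_k=\sum_{j<k}\zeta_jG_{kj}(\cdot-Y_j)$, where the deterministic kernel $G_{kj}$ has the symbol
\begin{equation}\label{eq:symbol}
\tau_j\prod_{i=j}^{k-1}\big(1+\tau_i+\tau_i\alpha|\xi|^{2s}\big)^{-1}.
\end{equation}

(i) The symbol is at most $(1+\alpha|\xi|^{2s})^{-1}$, and $2s-2>d$. Hence $\|\hat v_k\|_{H^{s+1}(\R^d)}\le CS/\alpha$.

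(ii) Let $P_1$ be the Schwartz function with symbol $e^{-|\xi|^{2s}}$, and put $P_t=t^{-d/(2s)}P_1(t^{-1/(2s)}\,\cdot)$. Let $\varpi$ be the law of a sum of independent exponential variables with means $\tau_j,\dots,\tau_{k-1}$. Then \eqref{eq:symbol} says that
\begin{equation}\label{eq:subord}
G_{kj}=\tau_j\int_0^\infty e^{-t}P_{\alpha t}\,\varpi(dt).
\end{equation}
Let $\delta_0=\dist(\Omega,\partial Q)$. By rapid decay, $\|P_t\|_{H^s(\{|y|>\delta_0\})}\le C_qt^q$ for all $t>0$ and $q\ge0$. So the same norm of $G_{kj}$ is at most $C_q\alpha^q$, which is at most $C\alpha N^{-4}$ for large $q$.

Put $\vartheta=\alpha N^{-4}S$. We have shown that $\|\hat v_k\|_{H^s(\R^d\setminus\overline Q)}\le C\vartheta$. By the bound in the proof of (i) and Hypothesis \ref{hyp:ansatz}, there are $x_k\in X$ with $x_0=0$ and $\|x_k-\hat v_k\|_{H^s(Q)}\le C\vartheta$. We extend $\psi\in X$ to $\R^d$ by a bounded extension operator on $H^s(Q)$ and test \eqref{eq:whole} with the extension. Since $\tau_k^{-1}\le N$, this shows that $(x_k)$ satisfies the optimality condition of step 3 of Method \ref{meth} up to a residual of size $CN\vartheta\|\psi\|_{H^s(Q)}$.

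We subtract the exact condition, put $z_k=v_k-x_k$, and take $\psi=z_{k+1}$. Using
\[
\|\psi\|_{L^2(Q)}^2+\alpha\|\nabla^s\psi\|_{L^2(Q)}^2\ge c\alpha\|\psi\|^2_{H^s(Q)}
\]
and Young's inequality, we get
\[
\|z_{k+1}\|_{L^2(Q)}^2-\|z_k\|_{L^2(Q)}^2+c\alpha\tau_k\|z_{k+1}\|_{H^s(Q)}^2\le C\tau_kN^2\vartheta^2/\alpha .
\]
Summation and $2/N\le\tau_k\le2$ give $\|z_k\|_{H^s(Q)}\le CN^2\vartheta/\alpha=CN^{-2}S$. Now (ii) follows from the embedding $H^s(Q)\subset C^2(\overline Q)$.

(iii) For $j<k$ and $k\ge N/2$,
\[
\tau_j\prod_{i=j}^{k-1}(1+\tau_i)^{-1}=\frac{2(j+2)}{(k+1)(k+2)}\le\frac4N .
\]
Hence \eqref{eq:subord} gives $\|G_{kj}\|_{L^1}\le C/N$. Keeping the dependence on $\xi$ only in the factor $i=j$ of \eqref{eq:symbol} and integrating, we also get
\[
\|G_{kj}\|_\infty\le CN^{-1}(\tau_j\alpha)^{-d/(2s)}\le CN^{\theta-1}h^{-d}\le C .
\]
Fix $y\in Q$ and put $A_j=|\zeta_jG_{kj}(y-Y_j)|$. Then $\E[A_j^i\mid\cF_j]\le C_i/N$ for every integer $i\ge1$. In the expansion of $(\sum_jA_j)^p$ there are at most $C_pN^q$ products with $q$ distinct indices. By successive conditioning, each has expectation at most $C_pN^{-q}$. Thus $\E|\hat v_k(y)|^p\le C_p$, and with (ii) we obtain $\E\|v_k\|^p_{L^p(Q)}\le C_p$.

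By (i) and (ii), $\E\|v_k\|_{W^{1,p}(Q)}^p\le C_p(N/\alpha)^p$. The Gagliardo--Nirenberg inequality
\[
\|v\|_{L^\infty(Q)}^p\le C\|v\|_{L^p(Q)}^{p-d}\|v\|_{W^{1,p}(Q)}^d
\]
and H\"older's inequality now give (iii).
\end{proof}

\end{document}
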